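Claude

*Autonomous unpublished manuscript*

*Research article*

# How much diagonal parameters can accelerate the inner iteration of the general modulus-based Gauss–Seidel method

**Abstract:** The general modulus-based matrix splitting method of Zhou, Shen, Yang and Shi [19] for the quasi-complementarity problem has two free positive diagonal matrices, whose purpose is to speed up the inner iteration. For the Gauss–Seidel splitting, we determine the order of the largest asymptotic speed-up that they can give over multiples of the diagonal of the $n\times n$ system matrix. For $H_+$-matrices it is $O(n^2)$ at every nondegenerate solution of the inner problem. This order is attained: in one example a parameter matrix with entries 1 and 2 gives the local convergence factor $1/3$, while every multiple of the diagonal gives at least $1-C/n^2$. For symmetric positive definite matrices and solutions without active constraints, the largest speed-up is again of order $n^2$, and there is none if the matrix is consistently ordered. For $M$-matrices, with convergence measured in the worst case over all right-hand sides and initial vectors, it is of order $n$.

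**Keywords:** quasi-complementarity problem; modulus-based iteration method; optimal parameter; lower bound; $H_+$-matrix

**Mathematics Subject Classification:** 65F10, 90C33

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and mappings $\Phi,\Psi:\mathbb R^n\to\mathbb R^n$, the quasi-complementarity problem (QCP) asks for $z\in\mathbb R^n$ with

$$w=Az+q+\Psi(z)\ge0,\qquad z-\Phi(z)\ge0,\qquad w^T(z-\Phi(z))=0. \tag{1.1}$$

For $\Phi=\Psi=0$ this is the linear complementarity problem (LCP).

Bai [2] introduced modulus-based matrix splitting for the LCP, Li [11] added a second diagonal parameter matrix, and Wu and Guo [17] carried Bai's method over to (1.1). See [10] for a recent survey of the LCP case. Zhou, Shen, Yang and Shi [19] combined the two extensions and singled out the general modulus-based Gauss–Seidel (GMGS) method for practical use. Write $A=D-L-U$, where $D$ is diagonal and $L$, $U$ are strictly lower and strictly upper triangular.

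**Method 1.1.** [19] (The GMGS method) Fix positive diagonal matrices $\Omega_1,\Omega_2$. Obtain $z^{(k+1)}$ from $z^{(k)}$ as follows.

*Step 1.* Put $\hat q=q+A\Phi(z^{(k)})+\Psi(z^{(k)})$ and
$$x^{(0)}=\tfrac12\Omega_1^{-1}\big(z^{(k)}-\Phi(z^{(k)})\big)-\tfrac12\Omega_2^{-1}\big(Az^{(k)}+q+\Psi(z^{(k)})\big).$$

*Step 2.* Run the inner iteration
$$\big(\Omega_2+(D-L)\Omega_1\big)x^{(j+1)}=U\Omega_1x^{(j)}+(\Omega_2-A\Omega_1)|x^{(j)}|-\hat q. \tag{1.2}$$

*Step 3.* With the last inner iterate $x$, put $z^{(k+1)}=\Omega_1(|x|+x)+\Phi(z^{(k)})$.

In [19, Remark 2.2] the proposed parameters are multiples of the identity, multiples of $D$, and general diagonal matrices with unequal entries. A good choice is expected to accelerate (1.2). We ask how much the general choice can gain over the best multiple of $D$.

Earlier work on parameters mostly concerns a single scalar, as in [7], or a majorant of the iteration. For $H_+$-matrices, Cvetković, Hadjidimos and Kostić [4] showed that $D$ is the best parameter matrix above $D$ in the sense of the usual nonnegative majorant. Such majorants do not see cancellation, as is also noted in [12]. The closest results on our question concern the condition number of a symmetric positive definite matrix. There, scaling by $D$ is optimal for two-cyclic matrices (Forsythe and Straus [9]) and is always within a factor $n$ of optimal (van der Sluis [14]). These theorems do not apply to the nonnormal matrices arising from (1.2), and we know of no earlier bound on the gain for that iteration.

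We show that the largest local gain is of order $n^2$ for $H_+$-matrices at nondegenerate solutions. The same order holds for symmetric positive definite matrices at solutions without active constraints. The extremal $H_+$ example has its parameter matrix between $D$ and $2D$, so the optimality of $D$ for the majorant does not carry over to the true convergence factor. For $M$-matrices we obtain the order $n$ for the global worst-case rate.

Section 2 defines the quantities to be compared. Section 3 proves the bounds that hold for all parameters, and Section 4 constructs examples that attain their orders. Section 5 concludes the paper.

## 2. The inner iteration and its convergence time

Put $\Omega=\Omega_2\Omega_1^{-1}=\operatorname{diag}(\omega_i)$ and rename $\Omega_1x$ as $x$. Then (1.2) becomes

$$(\Omega+D-L)x^{(j+1)}=Ux^{(j)}+(\Omega-A)|x^{(j)}|-\hat q, \tag{2.1}$$

so only the quotient $\Omega$ matters. A vector $x^*$ is a fixed point exactly when $y=|x^*|+x^*$ and $w=\Omega(|x^*|-x^*)$ solve

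$$y\ge0,\qquad w=Ay+\hat q\ge0,\qquad w^Ty=0. \tag{2.2}$$

All system matrices below have positive principal minors, so (2.2) has a unique solution [3].

The solution is *nondegenerate* if $y+w>0$. In that case let $\mathcal I=\{i:y_i>0\}$ and let $\Pi$ be the coordinate projection onto $\mathcal I$. The set $\mathcal I$ does not depend on $\Omega$, and every subset of $\{1,\dots,n\}$ occurs for some $\hat q$. Near $x^*$, each step of (2.1) multiplies the error by

$$T_{\mathcal I}(\Omega)=(\Omega+D-L)^{-1}\big(U+(\Omega-A)(2\Pi-I)\big).$$

Its spectral radius $\rho$ is the local convergence factor. We define the *local convergence time* by

$$\tau_{\mathcal I}(\Omega)=\frac{1+\rho}{1-\rho}\quad\text{if }\rho<1,\qquad \tau_{\mathcal I}(\Omega)=\infty\quad\text{otherwise}. \tag{2.3}$$

The reciprocal $1/\ln(1/\rho)$ of the asymptotic convergence rate lies between $(\tau_{\mathcal I}-1)/2$ and $\tau_{\mathcal I}/2$. When no constraint is active, that is, $\mathcal I=\{1,\dots,n\}$, we write $T(\Omega)$ and $\tau(\Omega)$.

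The *global convergence factor* is the infimum of all $r>0$ for which some constant $K$ gives
$$\|x^{(j)}-x^*\|\le Kr^j\|x^{(0)}-x^*\|\qquad\text{for all }\hat q,\ x^{(0)},\ j.$$
The corresponding time (2.3) is denoted by $\bar\tau(\Omega)$. An initial vector close enough to a nondegenerate $x^*$ follows the linear recursion for any prescribed number of steps. Hence $\bar\tau(\Omega)\ge\tau_{\mathcal I}(\Omega)$ for all $\mathcal I$.

For each of these times, the *gain* is its infimum over $\Omega=sD$, $s>0$, divided by its infimum over all positive diagonal $\Omega$.

**Remark 2.1.** For positive diagonal $E,F$, replacing $(A,\Omega,\hat q,x)$ by $(EAF,E\Omega F,E\hat q,F^{-1}x)$ preserves (2.1) and all convergence times. We may therefore assume $D=I$, keeping symmetry if $A$ is symmetric. If $A$ is an $H_+$-matrix, we may instead assume that $D=I$ and all row sums of $|L|+|U|$ are less than 1.

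## 3. Lower bounds on the convergence time

An $M$-matrix is a nonsingular matrix with nonpositive off-diagonal entries and a nonnegative inverse. We call $A$ an $H_+$-matrix if $D-|L|-|U|$ is an $M$-matrix. We put $B=(b_{ij})=L+U$ and $e=(1,\dots,1)^T$. The letters $c,C$ denote positive absolute constants that may change from line to line. For $t\ge1$ let

$$\mathcal K_t=\{x\in\mathbb C:\ 1+|x|^2\le(t+t^{-1})\operatorname{Re}x\}$$

be the closed disc with diameter $[1/t,t]$. Finally, put

$$P(\xi)=\big(A+\xi(\Omega+U)\big)\Pi+\big(\Omega+\xi(D-L)\big)(I-\Pi),\qquad X(\Omega)=A^{-1}(\Omega+U).$$

**Lemma 3.1.** *(a) If $t=\tau_{\mathcal I}(\Omega)<\infty$, then $\det P$ has degree $n$, its zeros lie in $-\mathcal K_t$, and*
$$t+t^{-1}=\max_{\det P(\xi)=0}\frac{1+|\xi|^2}{|\operatorname{Re}\xi|}.$$

*(b) We have $\tau(\Omega)\le t$ if and only if the spectrum of $X(\Omega)$ lies in $\mathcal K_t$. In particular, $\tau(\Omega)\ge\rho(X(\Omega))$.*

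*Proof.* With $T=T_{\mathcal I}(\Omega)$, comparison of columns gives
$$2P(\xi)=(\Omega+D-L)\big(I-T+\xi(I+T)\big).$$
If $\rho(T)<1$, the zeros are therefore $(\lambda-1)/(\lambda+1)$, where $\lambda$ runs through the eigenvalues of $T$. Also $T(\Omega)=(X+I)^{-1}(X-I)$. Both assertions follow, because each of the maps $\lambda\mapsto(1\pm\lambda)/(1\mp\lambda)$ takes the disc $|\lambda|\le(t-1)/(t+1)$ onto $\mathcal K_t$. □

The next lemma is the standard majorant estimate; compare [2, 4].

**Lemma 3.2.** *Let $A$ be an $H_+$-matrix and $\Omega\ge D$. Then the global convergence factor is at most $\rho(\widehat T)<1$, where*
$$\widehat T=(\Omega+D-|L|)^{-1}(\Omega-D+|L|+2|U|).$$

*Proof.* Taking absolute values in the error equation of (2.1) gives $|x^{(j+1)}-x^*|\le\widehat T|x^{(j)}-x^*|$. In the normalization of Remark 2.1 we have $(\Omega-I+|L|+2|U|)e<(\Omega+I-|L|)e$, and hence $\widehat Te<e$. □

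### 3.1. The case of $H_+$-matrix

The proof has two parts. First, fast convergence for some $\Omega$ bounds the solutions of certain linear systems that do not involve $\Omega$. Second, that bound forces fast convergence for $\Omega=2D$.

The first part uses the classical growth estimate for rational functions by Blaschke products [16]. It is related to the resolvent bounds of Davies and Simon [5].

**Lemma 3.3.** *Let $D=I$, let all row sums of $|B|$ be less than 1, and let $t=\tau_{\mathcal I}(\Omega)<\infty$. Put $u_i=\sum_{j\in\mathcal I,\,j>i}|b_{ij}|$. If $|f_i|\le u_i$ for all $i\in\mathcal I$, then*
$$\|A_{\mathcal I\mathcal I}^{-1}f\|_\infty\le9nt.$$

*Proof.* Extend $f$ by zero and let $x(\xi)=P(\xi)^{-1}f$. Then $x_{\mathcal I}(0)=A_{\mathcal I\mathcal I}^{-1}f$. Put $r=1-1/(4nt)$.

Let $|1-\xi|=r$, so that $\operatorname{Re}\xi>0$. Define $\tilde x_i=x_i$ and $a_i=1+\xi\omega_i$ for $i\in\mathcal I$. For the other indices define $\tilde x_i=\xi x_i$ and $a_i=1+\omega_i/\xi$. Then $|a_i|\ge1$ and
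$$a_i\tilde x_i-(L\tilde x)_i-(1-\xi)(U\Pi\tilde x)_i=f_i.$$
At an index where $|\tilde x_i|$ is largest, this gives
$$\Big(1-\sum_{j<i}|b_{ij}|-ru_i\Big)\|\tilde x\|_\infty\le u_i.$$
The bracket exceeds $(1-r)u_i$, so $\|\tilde x\|_\infty\le4nt$.

Fix $i\in\mathcal I$ and put $\zeta=1-\xi$. By Lemma 3.1, $x_i$ is a rational function of $\zeta$, bounded at infinity, with denominator $\prod_{j=1}^n(\zeta-\zeta_j)$, where $\operatorname{Re}\zeta_j\ge1+1/t$. The function
$$x_i\prod_{j=1}^n\frac{r(\zeta-\zeta_j)}{r^2-\bar\zeta_j\zeta}$$
is analytic in $|\zeta|\ge r$, including infinity, and has modulus $|x_i|$ on $|\zeta|=r$. The maximum principle at $\zeta=1$ yields
$$|x_i(0)|\le4nt\prod_{j=1}^n\frac{|\zeta_j-r^2|}{r|\zeta_j-1|}\le4nt\,\frac{(1+2(1-r)t)^n}{r^n}\le4nt\cdot\tfrac43\exp(\tfrac12)<9nt.\qquad\square$$

The second part represents a slowly decaying eigenvector by a random walk. The principle that a chain with few states cannot keep accurate time goes back to Dmitriev and Dynkin [6] and, in martingale form, to Aldous and Shepp [1]. We need a refinement that also counts the steps of the walk that use $U$.

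**Theorem 3.1.** *There is an absolute constant $C$ such that, for every $H_+$-matrix $A\in\mathbb R^{n\times n}$, every $\mathcal I\subseteq\{1,\dots,n\}$ and every positive diagonal $\Omega$,*
$$\tau_{\mathcal I}(\Omega)\ge\frac{\tau_{\mathcal I}(2D)}{Cn^2}.$$

*Proof.* Normalize $A$ as in Lemma 3.3. We may assume $\tau_{\mathcal I}(\Omega)<\infty$, and we put $H=9n\tau_{\mathcal I}(\Omega)\ge9n$.

By Lemma 3.2, $\tau_{\mathcal I}(2I)$ is finite. Let $\xi=-\eta+\mathrm i\varphi$ be a zero of $\det P$ for the parameter matrix $2I$. Then $\eta>0$, and by conjugation we may take $\varphi\ge0$. By Lemma 3.1 it suffices to prove

$$(1+|\xi|^2)/\eta\le CnH. \tag{3.1}$$

This is clear for $\xi\in\{-\frac12,-2\}$, so we exclude these values.

*Step 1: reduction to small $\xi$.* Let $P(\xi)x=0$ with $x\neq0$. Put $v_i=(1+2\xi)x_i$ for $i\in\mathcal I$ and $v_i=(2+\xi)x_i$ otherwise. Scale $v$ so that $v_{i_0}=\|v\|_\infty=1$ for some $i_0$. Then

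$$v_i=\sum_jb_{ij}m_{ij}v_j,\qquad m_{ij}=\begin{cases}1/(1+2\xi),&j\in\mathcal I,\ j<i,\\ (1-\xi)/(1+2\xi),&j\in\mathcal I,\ j>i,\\ \xi/(2+\xi),&j\notin\mathcal I,\ j<i,\\ 0,&j\notin\mathcal I,\ j>i.\end{cases} \tag{3.2}$$

Suppose first that $\eta\ge1$. If $|\xi|\le7$, then (3.1) holds. If $|\xi|>7$, then $|m_{ij}|\le2/3$ for $j\in\mathcal I$, and $\kappa=|\xi/(2+\xi)|$ satisfies $1\le\kappa^2\le1+8\eta/|\xi|^2$. Induction on $i$ in (3.2) gives $|v_i|\le\frac23\kappa^{i-1}$. Hence $\kappa^n\ge3/2$, so $|\xi|^2/\eta\le10n$, and (3.1) holds again.

Now let $\eta<1$, so that $|\xi/(2+\xi)|<1$. Row $i_0$ of (3.2) shows that some $|m_{ij}|$ exceeds 1. Thus $|1+2\xi|<\max(1,|1-\xi|)$, which gives

$$|\xi|^2<2\eta. \tag{3.3}$$

It remains to prove $1/\eta\le CnH$. For this we may assume that $\eta$, and hence $|\xi|$, is below a small absolute constant. Then (3.2) and (3.3) give

$$|m_{ij}|\le\exp(5\eta),\quad \varphi\le-\arg m_{ij}\le4\varphi\quad(j\in\mathcal I);\qquad |m_{ij}|\le\tfrac14\quad(j\notin\mathcal I). \tag{3.4}$$

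Define the positive integers
$$N_0=\Big\lfloor\frac{2^{-10}}{|\xi|}\Big\rfloor,\qquad \ell=\min\Big\{N_0,\Big\lceil\frac{450^2\eta}{\varphi^2}\Big\rceil\Big\},\qquad J=\Big\lfloor\frac{N_0}{\ell}\Big\rfloor,\qquad N=J\ell,$$
with $\ell=N_0$ if $\varphi=0$. Then $c\le N|\xi|\le2^{-10}$. Moreover $\ell\le C\eta/|\xi|^2$. Indeed, for $\varphi\ge\eta$ this follows from the second term of the minimum and (3.3). For $\varphi<\eta$ it follows from the first term and $|\xi|\le2\eta$. Therefore

$$NJ=N^2/\ell\ge c/\eta. \tag{3.5}$$

*Step 2: a martingale.* Let $i_0,i_1,\dots$ be the Markov chain that moves from $i$ to $j$ with probability $|b_{ij}|$ and is killed with the remaining probability. Let $S_t$ be the product of the signs of the $b_{ij}$ along the first $t$ steps, and let $W_t$ be the product of the $m_{ij}$. Put $M_t=S_tW_tv_{i_t}$, with $M_t=0$ after killing.

By (3.2), $M_t$ is a martingale with $M_0=1$. By (3.4),
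$$\mathbb E|M_N-1|^2=\mathbb E|M_N|^2-1\le\exp(10\eta N)-1\le16\eta N.$$
Divide $\{1,\dots,N\}$ into $J$ consecutive blocks of length $\ell$. Let $\Delta_k$ be the maximum of $|M_t-M_{(k-1)\ell}|$ over $t$ in block $k$.

For a square integrable martingale $Y_t$, Doob's inequalities [8] state that $\mathbb P(\max_{t\le N}|Y_t|>a)\le a^{-2}\mathbb E|Y_N|^2$ and $\mathbb E\max_{t\le N}|Y_t|^2\le4\mathbb E|Y_N|^2$. Orthogonality of increments thus gives $\mathbb E\sum_k\Delta_k^2\le64\eta N$. Consequently each of the events

$$\max_{t\le N}|M_t-1|\le\tfrac14, \tag{3.6}$$

$$\sum_{k=1}^J\Delta_k^2\le256\eta N \tag{3.7}$$

has probability at least $3/4$.

Let $g_i=1$ if $\operatorname{Re}v_i\ge0$, and $g_i=-1$ otherwise. On the event (3.6) the chain survives until time $N$, and

$$i_t\in\mathcal I,\qquad S_t=g_{i_t}\qquad(1\le t\le N). \tag{3.8}$$

Indeed, a visit outside $\mathcal I$ would give $|M_t|\le\frac14\exp(5\eta N)<\frac34$. Also, the argument of $S_tv_{i_t}=M_t/W_t$ has modulus at most $\arcsin\frac14+4\varphi N<\pi/2$.

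*Step 3: the walk has few ascents.* Let $h$ solve $A_{\mathcal I\mathcal I}h=(u_ig_i)_{i\in\mathcal I}$, and set $h=0$ outside $\mathcal I$ and in the killed state. Lemma 3.3 gives $\|h\|_\infty\le H$.

Let $\sigma$ be the smaller of $N$ and the first time $t\ge1$ at which the condition in (3.8) fails. For $1\le t<\sigma$, the conditional expectation of $S_th_{i_t}-S_{t+1}h_{i_{t+1}}$ given the past is
$$S_t(Ah)_{i_t}=u_{i_t}.$$
This is the conditional probability that $i_{t+1}\in\mathcal I$ and $i_{t+1}>i_t$. Let $R$ count these ascents for $1\le t<\sigma$. Summation gives
$$\mathbb ER=\mathbb E(S_1h_{i_1}-S_\sigma h_{i_\sigma})\le2H.$$
So $R\le8H$ with probability at least $3/4$.

We can therefore fix a path that satisfies (3.6), (3.7) and $R\le8H$. For this path $\sigma=N$, and the sequence $i_1,\dots,i_N$ has at most $8H$ ascents.

*Step 4: the walk has few late returns.* By (3.7), $\sum_k\Delta_k\le16J\sqrt{\eta\ell}$. Call block $k$ *good* if
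$$\Delta_k+\dots+\Delta_{k'}\le32\sqrt{\eta\ell}\,(k'-k+1)\qquad\text{for all }k\le k'\le J.$$
Proceeding from the left, we can cover the other blocks by disjoint intervals on which the mean of $\Delta_k$ exceeds $32\sqrt{\eta\ell}$. Hence at least $J/2$ blocks are good.

We claim that an index visited in a good block $k$ is not visited in any block $k'\ge k+2$. Suppose that $i_t=i_{t'}$ at times $t,t'$ in such blocks. Then $J>1$, so $\ell\ge450^2\eta/\varphi^2$.

By (3.8) we have $S_t=S_{t'}$, so $M_{t'}/M_t=W_{t'}/W_t$. By (3.4), the argument of this quotient has modulus between $\varphi(t'-t)$ and $\pi/2$. Since $|M_t|\ge3/4$ and $t'-t\ge(k'-k+1)\ell/3$,
$$|M_{t'}-M_t|\ge\frac34\cdot\frac2\pi\,\varphi(t'-t)\ge\frac{\varphi\ell}{7}(k'-k+1).$$
On the other hand,
$$|M_{t'}-M_t|\le2(\Delta_k+\dots+\Delta_{k'})\le64\sqrt{\eta\ell}\,(k'-k+1).$$
These inequalities give $\ell\le448^2\eta/\varphi^2$, a contradiction. Thus every index is visited in at most two good blocks.

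*Step 5: counting.* A block containing $R_k$ ascents splits into $R_k+1$ strictly decreasing runs. It therefore visits at least $\ell/(R_k+1)$ distinct indices. By Steps 3 and 4 and the Cauchy–Schwarz inequality,
$$2n\ge\sum_{k\text{ good}}\frac{\ell}{R_k+1}\ge\frac{\ell J^2}{4(8H+J)}.$$
Since $J\le N$, this gives $NJ\le64nH+8n\sqrt{NJ}$, and hence $NJ\le128nH+64n^2$. With (3.5) we obtain $1/\eta\le CnH$, which proves (3.1). □

### 3.2. The case of symmetric positive definite matrix

**Theorem 3.2.** *Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite. Then $\tau(nD)<\infty$, and $\tau(\Omega)\ge\tau(nD)/(7n^2)$ for every positive diagonal $\Omega$.*

*Proof.* Let $D=I$ and let $\lambda_1$ be the least eigenvalue of $A$. An eigenvalue of $X(nI)$ with unit eigenvector $v$ has the form $x=(n+u)/a$, where $u=v^*Uv$ and $a=v^*Av\in[\lambda_1,n]$. Since $|a_{ij}|\le1$, we have $|u|\le n/2$. Thus $\operatorname{Re}x>0$ and
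$$\frac{1+|x|^2}{\operatorname{Re}x}=\frac{a}{\operatorname{Re}(n+u)}+\frac{|n+u|^2}{a\operatorname{Re}(n+u)}\le2+\frac{3n}{2\lambda_1}.$$
By Lemma 3.1, $\tau(nI)\le2+3n/(2\lambda_1)$.

For any $\Omega$, the identity $U+U^T=I-A$ gives
$$n\tau(\Omega)\ge\operatorname{tr}X(\Omega)=\operatorname{tr}(A^{-1}\Omega)+\tfrac12(\operatorname{tr}A^{-1}-n)\ge\tfrac12(\lambda_1^{-1}-n).$$
Hence $\lambda_1^{-1}\le3n\tau(\Omega)$, and the assertion follows. □

A symmetric matrix is *consistently ordered* [18] if there are integers $\nu_i$ such that $\nu_j=\nu_i+1$ whenever $i<j$ and $a_{ij}\ne0$. For these matrices the theorem of Forsythe and Straus has an exact analogue.

**Theorem 3.3.** *Let $A$ be symmetric positive definite and consistently ordered, and let $\mu=\rho(D^{-1}B)$. Then every positive diagonal $\Omega$ satisfies*
$$\tau(\Omega)\ge\tau\big(\sqrt{1-\mu^2}\,D\big).$$

*Proof.* Let $D=I$ and $\Pi=I$. Similarity by $\operatorname{diag}(t^{\nu_i})$ shows that
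$$\det P(1-t^2)=\det Q(t),\qquad Q(t)=I+(1-t^2)\Omega-tB.$$
The similarity with $t=-1$ takes $B$ to $-B$. Hence $\mu<1$ is an eigenvalue of $B$, and $Q(\pm1)$ are positive definite.

Let $v$ be a real unit eigenvector for $\mu$ and put $s=v^T\Omega v$. The quadratic $v^TQ(t)v=1+(1-t^2)s-t\mu$ has roots $t_+>1$ and $t_-\le-t_+$. Put $\alpha=t_+^2-1$ and $\beta=t_-^2-1$.

The least eigenvalue of $Q(t)$ vanishes somewhere in $(1,t_+]$. Since $Q(t)$ is negative definite for large $|t|$, its greatest eigenvalue vanishes somewhere in $(-\infty,t_-]$. By Lemma 3.1, $\tau(\Omega)\ge\max(1/\alpha,\beta)$.

For the parameter matrix $sI$, the zeros of $\det Q$ are the roots of $1+(1-t^2)s-tb$, where $b\in[-\mu,\mu]$ is an eigenvalue of $B$. They are real and satisfy $t_+\le|t|\le|t_-|$. Thus
$$\tau(sI)=\max(1/\alpha,\beta)\le\tau(\Omega).$$
Finally, $s\alpha=1-\mu\sqrt{1+\alpha}$ and $s\beta=1+\mu\sqrt{1+\beta}$, so both $\alpha$ and $\beta$ decrease with $s$. The maximum is therefore least when $\alpha\beta=1$. Since $\alpha\beta=(1-\mu^2)/s^2$, the proof is complete. □

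### 3.3. The case of $M$-matrix

We use the following consequence of the regular splitting theorem [15]. If $A$ is an $M$-matrix, $E\ge0$ and $a>0$, then $\rho(A^{-1}E)<a$ if and only if $aA-E$ is an $M$-matrix.

**Theorem 3.4.** *For every $M$-matrix $A\in\mathbb R^{n\times n}$ and every positive diagonal $\Omega$,*
$$\bar\tau(\Omega)\ge\tau(\Omega)\ge\frac{\bar\tau(D)}{2n+1}.$$

*Proof.* Let $D=I$. For the parameter matrix $I$, the majorant in Lemma 3.2 equals $T(I)\ge0$. Hence $\bar\tau(I)=\tau(I)$, and this number is an eigenvalue of $X(I)$ by the Perron–Frobenius theorem.

Let $a>\tau(\Omega)$. Since $\tau(\Omega)\ge\rho(X(\Omega))\ge\rho(A^{-1}U)$, we have $\rho(L+(1+1/a)U)<1$. Put $b=(n+1)a+n$ and $t=b/(b-1)$. Similarity by $\operatorname{diag}(t^i)$ multiplies the entries of $L$ by at least $t$ and those of $U$ by at least $t^{1-n}$. Moreover,
$$t^{1-n}\Big(1+\frac1a\Big)=t\Big(1-\frac1b\Big)^n\frac{b+1}{b-n}\ge\frac{b+1}{b-1}.$$
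It follows that $bA-(I+U)=(b-1)I-bL-(b+1)U$ is an $M$-matrix. Thus $\bar\tau(I)\le\rho(X(I))<b\le(2n+1)a$. Now let $a$ decrease to $\tau(\Omega)$. □

## 4. Examples attaining the bounds

Throughout this section $\Pi=I$, so that $P(\xi)=A+\xi(\Omega+U)$. The convergence time of a direct sum is the largest of the times of its blocks.

### 4.1. Example 1: the case of $H_+$-matrix

The graph of the main block consists of two routes that feed back with opposite signs. For one parameter matrix the two routes cancel exactly. For a scalar parameter their delays are in the ratio $2:3$, which produces a weakly damped oscillation.

**Theorem 4.1.** *For every sufficiently large $n$ there are an $H_+$-matrix $A\in\mathbb R^{n\times n}$ with $D=I$ and a diagonal matrix $\Omega_*$ with diagonal entries in $\{1,2\}$ such that*
$$\rho(T(\Omega_*))=\frac13,\qquad \rho(T(sI))\ge1-\frac{C}{n^2}\quad\text{for all }s>0.$$

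*Proof.* Let $k=\lfloor n/3\rfloor-1$ and $\gamma=1-1/k$. Take $3k+1$ indices in the order
$$o,\ a_1,\dots,a_k,\ p_1,r_1,\dots,p_k,r_k,$$
and put $a_0=r_0=o$. Let $A_1=I-B_1$, where the nonzero entries of $B_1$ are
$$b_{a_j,a_{j-1}}=b_{p_j,r_{j-1}}=1,\qquad b_{r_j,r_{j-1}}=b_{r_j,p_j}=\tfrac12\qquad(1\le j\le k),$$
$$b_{o,a_k}=\gamma/2,\qquad b_{o,r_k}=-\gamma/2.$$
The matrix $A_1$ is irreducibly diagonally dominant, hence an $H_+$-matrix. Let
$$A=A_0\oplus A_1\oplus I_{n-3k-3},\qquad A_0=\begin{pmatrix}1&1/3\\-1/3&1\end{pmatrix}.$$

The strictly upper triangular part of $B_1$ has rank one. Forward substitution and the matrix determinant lemma give, for the block $A_1$,

$$\det P(\xi)=\Big(1-\frac{\gamma(1-\xi)}{2(1+\xi\omega_o)}(F_1-F_2)\Big)\prod_i(1+\xi\omega_i), \tag{4.1}$$

where
$$F_1=\prod_{j=1}^k\frac1{1+\xi\omega_{a_j}},\qquad F_2=\prod_{j=1}^k\frac{1+\xi\omega_{p_j}/2}{(1+\xi\omega_{p_j})(1+\xi\omega_{r_j})}.$$
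For the block $A_0$ with parameter matrix $sI$,

$$\det P(\xi)=(1+s\xi)^2+(1-\xi)/9. \tag{4.2}$$

Let $\Omega_*$ have the entry 2 at all $a_j$ and $p_j$, and the entry 1 elsewhere. Then $F_1=F_2=(1+2\xi)^{-k}$. The zeros of (4.1) are $-1$ and $-1/2$, which correspond to the eigenvalues $0$ and $1/3$ of $T$. By (4.2), the block $A_0$ contributes two conjugate eigenvalues of modulus $1/\sqrt{18}$. The identity block contributes zeros. Hence $\rho(T(\Omega_*))=1/3$.

Now let $\Omega=sI$. If $s\le1/18$, the zeros of (4.2) have a nonnegative sum, so $\tau(sI)=\infty$. If $s>1/18$, put $s\xi=(2\pi\mathrm i+\zeta)/k$ with $|\zeta|\le1$. Uniformly in $s$ and $\zeta$,
$$\xi=O(1/k),\qquad F_1=\exp(-\zeta)+O(1/k),\qquad F_2=-\exp(-3\zeta/2)+O(1/k).$$
The first factor in (4.1) is therefore
$$1-\tfrac12\big(\exp(-\zeta)+\exp(-3\zeta/2)\big)+O(1/k).$$
Its main term has a simple zero at $\zeta=0$. By Rouché's theorem, for large $k$ it has a zero with $|\zeta|\le C/k$. The corresponding $\xi$ satisfies $|\operatorname{Re}\xi|\le C/k^2$. Lemma 3.1 gives $\tau(sI)\ge ck^2$, as required. □

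**Remark 4.1.** Since $\Omega_*\ge D$, Lemma 3.2 gives convergence for every $\hat q$ and every initial vector. When the solution of (2.2) is positive, the asymptotic factor is thus at most $1/3$ from every initial vector. Since $D=I$, the comparison covers every choice of $\Omega_1$ and $\Omega_2$ as multiples of $I$ or of $D$.

### 4.2. Example 2: the case of symmetric positive definite matrix

Here one block forces the scalar parameter to be large, while the other converges best with a very small parameter. The second block is a perturbation of $ee^T$. Sun and Ye [13] used a different perturbation of this matrix to slow down cyclic coordinate descent.

**Theorem 4.2.** *For every $n\ge240$ there are a symmetric positive definite $A\in\mathbb R^{n\times n}$ and a positive diagonal $\Omega_*$ such that $\tau(\Omega_*)<\infty$ and*
$$\tau(sD)\ge cn^2\,\tau(\Omega_*)\quad\text{for all }s>0.$$

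*Proof.* Let $k=\lfloor n/6\rfloor$ and $m=n-3k$. We take $A=A_1\oplus A_2$ with blocks of orders $3k$ and $m$, whose diagonals are denoted by $D_1$ and $D_2$.

*The first block.* Choose three unit vectors in $\mathbb R^2$ with pairwise inner products $-1/2$. Let the rows $g_i^T$ of $G\in\mathbb R^{3k\times2}$ consist of $k$ consecutive copies of each. Put $A_1=I+GG^T$, so that $D_1=2I$. For $\Omega=sD_1$ and $\xi>0$,
$$P(\xi)=GG^T+\xi(\sigma I+U),\qquad\sigma=2s+1/\xi.$$
The system $(\sigma I+U)y=Gf$ reads $\sigma y_i=g_i^T(f+\sum_{j>i}g_jy_j)$. Backward substitution therefore gives
$$G^T(\sigma I+U)^{-1}G=Z-I,\qquad Z=\prod_{i=1}^{3k}(I+g_ig_i^T/\sigma).$$
Hence $\det P(\xi)$ has the sign of $\det((\xi-1)I+Z)$.

Put $\theta=(1+1/\sigma)^k-1$. Each group of $k$ equal factors in $Z$ has the product $I+\theta gg^T$, so
$$\operatorname{tr}Z=2+3\theta+\tfrac34\theta^2-\tfrac18\theta^3,\qquad\det Z=(1+\theta)^3.$$
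If $s\le k/40$ and $\xi=17$, then $\theta\ge k/\sigma\ge19$, and
$$\det(16I+Z)=289+51\theta+15\theta^2-\theta^3<0.$$
Since $\det P(0)>0$, there is a positive zero. Thus

$$\tau(sD_1)=\infty\qquad(0<s\le k/40). \tag{4.3}$$

By Theorem 3.2, $\tau(3kD_1)$ is finite.

*The second block.* Let $V\in\mathbb R^{m\times(m-1)}$ be the identity of order $m-1$ with the row $-e^T$ appended. Its range is the orthogonal complement of $e$. For $\varepsilon>0$ define $A_2$ by
$$A_2^{-1}=m^{-2}ee^T+\varepsilon^{-1}VV^T.$$
As $\varepsilon\to0$ we have $A_2\to ee^T$. So $D_2\to I$ and $U\to U_0$, where all entries of $U_0$ above the diagonal equal $-1$. Direct multiplication gives
$$V^T(\omega I+U_0)V=Y(\omega):=\omega(I+ee^T)+E,$$
where $E$ is the lower triangular matrix of ones of order $m-1$. Thus the eigenvalues of $\varepsilon X(\omega I)$ tend to $0$ and to the eigenvalues of $Y(\omega)$.

All eigenvalues of $E$ equal 1. Fix $\omega>0$ so small that those of $Y(\omega)$ lie in $|x-1|<1/2$. For small $\varepsilon$, exactly $m-1$ eigenvalues of $X(\omega I)$ then lie in the disc with diameter $[1/(2\varepsilon),3/(2\varepsilon)]$. The remaining eigenvalue is real. Since $\det X(\omega I)=\varepsilon^{1-m}\omega^m$, it tends to $\omega^m/\det Y(\omega)>0$. Consequently $\Omega_*=3kD_1\oplus\omega I$ satisfies

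$$\tau(\Omega_*)\le\frac3{2\varepsilon} \tag{4.4}$$

for all small $\varepsilon$.

For $s\ge1$, the matrices $(\varepsilon/s)X(sD_2)$ converge uniformly to $VV^T(I+U_0/s)$. The spectral radius of the limit is $\rho(I+ee^T+E/s)\ge m$. The spectral radius is uniformly continuous on bounded sets of matrices. So for small $\varepsilon$ and all $s\ge1$,
$$\tau(sD_2)\ge\rho(X(sD_2))\ge\frac{sm}{2\varepsilon}.$$
Together with (4.3) and (4.4), this gives $\tau(sD)\ge\frac{km}{120}\tau(\Omega_*)$ for all $s>0$. □

### 4.3. Example 3: the case of $M$-matrix

In the last example the fast rate holds for every right-hand side and every initial vector, whichever constraints are active.

**Theorem 4.3.** *For every sufficiently large $n$ there are an $M$-matrix $A\in\mathbb R^{n\times n}$ with $D=I$ and a positive diagonal $\Omega_*$ such that*
$$\bar\tau(\Omega_*)\le4n,\qquad\bar\tau(sI)\ge\tau(sI)\ge\frac{(n-3)(n-4)}{12}\quad\text{for all }s>0.$$

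*Proof.* Put $m=n-3$, $\omega=1/m$ and $\gamma=1-\omega$. Let $A=(I-B_0)\oplus(I-B_1)$. The block $B_0$ has order 3 and nonzero entries $b_{12}=b_{23}=1$, $b_{31}=1/2$. The block $B_1$ has order $m$ and nonzero entries $b_{i,i-1}=1$ for $2\le i\le m$ and $b_{1m}=\gamma$. Both have spectral radius less than 1, so $A$ is an $M$-matrix.

Let $\Omega=sI$. For the first block, $\det P(\xi)=(1+s\xi)^3-(1-\xi)^2/2$. This changes sign on $[0,3]$ if $s\le1/12$, and then $\tau(sI)=\infty$. For the second block,
$$\tau(sI)\ge\rho(X(sI))\ge s\,\rho\big((I-B_1)^{-1}\big)=\frac{s}{1-\gamma^{1/m}}\ge sm(m-1).$$
This proves the lower bound.

Take $\Omega_*=I_3\oplus\operatorname{diag}(\omega,\dots,\omega,1)$. By Lemma 3.2 the global time of the first block is an absolute constant. For the second block, let $d$ and $d'$ be the errors at steps $j$ and $j+1$. Put $f=|x^{(j)}|-|x^*|$, so that $|f|\le|d|$.

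With $y_0=\gamma(d_m+f_m)$ and $y_i=d_i'+f_i$, the error equation reads
$$y_{i-1}=y_i+\omega(d_i'-f_i)\quad(1\le i<m),\qquad y_{m-1}=2d_m'.$$
Put $p=1-\omega^2$. Squaring gives
$$y_{i-1}^2=py_i^2+2\omega(1+\omega)(d_i')^2-2\omega(1-\omega)f_i^2\qquad(1\le i<m).$$
Define
$$\mathcal E(d)=4p^{m-1}d_m^2+2\omega(1+\omega)\sum_{i<m}p^{i-1}d_i^2.$$
Multiply the squared identities by $p^{i-1}$ and add them. Since $\gamma\le p^{m-1}$, we obtain
$$\mathcal E(d')=y_0^2+2\omega\gamma\sum_{i<m}p^{i-1}f_i^2\le4\gamma^2d_m^2+2\omega\gamma\sum_{i<m}p^{i-1}d_i^2\le\gamma\,\mathcal E(d).$$
The global factor of this block is at most $\sqrt\gamma\le1-1/(2m)$, so its time is at most $4m$. □

### 4.4. Discussions

Table 1 collects the results.

**Table 1.** Largest gain of a general diagonal $\Omega$ over the best multiple of $D$ in (2.1).

| Matrices of order $n$ | Convergence time | Largest gain | Theorems |
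|---|---|---|---|
| $H_+$-matrices | local, any nondegenerate solution | $\Theta(n^2)$ | 3.1, 4.1 |
| symmetric positive definite | local, no active constraint | $\Theta(n^2)$ | 3.2, 4.2 |
| symmetric positive definite and consistently ordered | local, no active constraint | $1$ | 3.3 |
| $M$-matrices | global, worst case | $\Theta(n)$ | 3.4, 4.3 |

The test matrices of both experiments in [19] are consistently ordered and diagonally similar to symmetric positive definite matrices. By Theorem 3.3 and Remark 2.1, unequal parameters cannot improve their best local factor at a positive solution. That theorem does not cover right-hand sides with active constraints.

All the times compared here are asymptotic. Example 1 depends on an exact cancellation and on multiple eigenvalues, and we make no claim about its transient phase or its sensitivity to rounding errors.

## 5. Conclusions

The diagonal parameter matrices of the GMGS method act only through their quotient. For $H_+$-matrices and nondegenerate solutions, no quotient improves the local convergence time of the inner iteration by more than $O(n^2)$ over the fixed choice $2D$. A quotient between $D$ and $2D$ can beat all multiples of $D$ by that order. The largest gain has the same order for symmetric positive definite matrices without active constraints, and order $n$ for the global time of $M$-matrices.

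Three related questions remain open: the largest gain for symmetric positive definite matrices with active constraints, for the global time of general $H_+$-matrices, and for the outer iteration with a fixed number of inner steps.
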